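# The Exact Stability Threshold of Gradient Masked Averaging in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains one model from the updates of many clients, each of which takes several local gradient steps per round. Gradient masked averaging (GMA) damps the coordinates of the averaged update on which the clients' signs conflict. Its published convergence proof treats the mask as independent of the updates, which the real mask is not. We determine when the real mask is safe. For every number $K\ge2$ of local steps and every local rate up to $1/L$, we find a critical value $\alpha_*$ for the smallest entry of the mask. At local rate $1/L$,
$$\alpha_*=\frac{1-\sin\frac{\pi}{K+1}}{1+\sin\frac{\pi}{K+1}}.$$
Above this value, masked averaging converges linearly on all smooth strongly convex problems, however heterogeneous. Below it, every sign-agreement mask diverges exponentially on some such problem, even though all clients share one minimizer. Reducing the server rate does not prevent the divergence. In particular, GMA with an even number of clients can diverge with two local steps, at any local rate. The same threshold gives the exact relative error that federated averaging tolerates at the server.

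## 1 Introduction

In federated averaging (FedAVG), clients train locally and a server averages their updates (McMahan et al., 2017). Heterogeneous clients send conflicting updates, and many methods therefore alter the average before applying it. Tenison et al. (2023) proposed GMA, which scales each coordinate according to how well the clients agree on its sign. They recommend it as a drop-in replacement for averaging, and they favor a soft mask because a hard one slows training. This raises a basic question: how strongly may a server mask without destroying convergence?

Their analysis assumes a random mask that is independent of the gradients, and they point out that this may fail in practice. With one local step the dependence cannot cause divergence, since a masked gradient step with a small enough rate never increases the global loss. With several local steps, the averaged update need not be the gradient of any function (Charles & Rush, 2022). Plain FedAVG still converges because it is a contraction. A changing mask can destroy contraction as well, so neither standard argument applies.

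We answer the question exactly for smooth strongly convex clients, apart from equality at the threshold.

**Our contributions** are as follows:

- We prove that FedAVG converges linearly under any distortion of its update with relative size below an explicit number $\sin\chi_*$ (Proposition 4.5). The distortion may depend arbitrarily on the history. The margin does not depend on the dimension, the condition number or the heterogeneity.
- We prove that every sign-agreement mask beyond this margin diverges exponentially on some problem, from an open cone of initial models (Theorem 4.8). So the actual voting rule has the same threshold as an adversary.
- We deduce which settings of GMA are safe, and the critical lower cutoff on the mask that repairs the others (Section 5).

## 2 Related Work

**Federated Learning.** Malinovsky et al. (2020) analyze local methods as fixed-point iterations. For quadratic clients the averaged update is the gradient of a surrogate loss (Charles & Konečný, 2021). Charles & Rush (2022) transfer guarantees for server optimizers whenever such a surrogate exists, and show that it need not exist. Their example with circular dynamics has nonconvex clients. The analysis of adaptive servers by Reddi et al. (2021) assumes bounded heterogeneity and a local rate $O(1/(KL))$. We need neither assumption, nor a surrogate.

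**Masked and Nonlinear Aggregation.** Parascandolo et al. (2021) introduced the hard AND-mask and proved a descent guarantee for single gradient steps. Boudou et al. (2026) show that only positively affine aggregation preserves monotonicity, and that other rules can make a step move away from equilibrium. Our theorem determines when this loss of monotonicity leads to divergence for sign-agreement masks. Beznosikov et al. (2023) exhibit exponential divergence when clients compress their gradients separately. There the aggregate can point uphill, whereas a mask never reverses a coordinate of the average. Relative errors in ordinary gradient descent are studied by Gannot (2022), among others.

**Frequency-Domain Methods.** Our convergence proof combines two classical ideas. One is the multiplier method of Zames & Falb (1968), brought to optimization by Lessard et al. (2016). The other is testing an evolution equation against a Hilbert transform in time (Kaplan, 1966). Numerical ranges of products of projections are known to lie in sectors (Badea & Seifert, 2016). Swartworth et al. (2023) determined their union, which is a linear precursor of our critical angle at local rate $1/L$. The power functions in Appendix A are of the kind used for sharp Hilbert transform inequalities (Pichorides, 1972).

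## 3 Methods

### 3.1 Federated Aggregation

There are $N\ge2$ equally weighted clients with losses $F_n:\mathbb R^d\to\mathbb R$. In each round every client takes $K\ge2$ gradient steps with rate $\eta_l$. Writing $T_n=I-\eta_l\nabla F_n$, the client updates and their average are
$$\Delta^n(w)=w-T_n^K(w),\qquad \Delta(w)=\frac1N\sum_{n=1}^N\Delta^n(w).$$
FedAVG with server rate $\eta_g$ sets $w_{t+1}=w_t-\eta_g\Delta(w_t)$.

### 3.2 Gradient Masked Aggregation

The agreement on coordinate $j$ is
$$A_j=\Big|\frac1N\sum_n\operatorname{sign}\Delta^n_j\Big|,\qquad \operatorname{sign}(0)=1.$$
A *sign-agreement mask* is any function $m$ from the possible agreements $\{|2k-N|/N:0\le k\le N\}$ to $[0,1]$ with maximum $1$. Its minimum $\alpha$ is the *floor*. Masked averaging is the iteration
$$w_{t+1}=w_t-\eta_g\,m(A(w_t))\odot\Delta(w_t).\tag{1}$$
For a threshold $\tau\in(0,1]$, GMA uses $m(A)=1$ if $A\ge\tau$ and $m(A)=A$ otherwise. The AND-mask uses $m(A)=\mathbf 1\{A\ge\tau\}$.

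## 4 Method Analysis

**Assumption 4.1 (Lipschitz gradient).** Each $\nabla F_n$ is $L$-Lipschitz, and $\gamma:=\eta_lL\in(0,1]$.

**Assumption 4.2 (Strong convexity).** Each $F_n$ is $\mu$-strongly convex for some $\mu>0$.

Put $\sigma=1-(1-\eta_l\mu)^K$. The map $I-\Delta$ is a $(1-\sigma)$-contraction. Hence $\Delta$ is a bijection with
$$\sigma\|w-w'\|\le\|\Delta(w)-\Delta(w')\|\le2\|w-w'\|.\tag{2}$$
Its zero $w^\circ$ is the limit of plain FedAVG.

Define the *critical angle* $\chi_*=\chi_*(K,\gamma)\in(0,\pi/2)$ and the *critical floor* $\alpha_*$ by
$$\tan\frac{\pi-\chi_*}{K}=\frac{\gamma}{2-\gamma}\tan\chi_*,\qquad \alpha_*=\frac{1-\sin\chi_*}{1+\sin\chi_*}.\tag{3}$$
The root is unique, because the left side is positive and decreasing while the right side increases from $0$ to $\infty$. For $\gamma=1$ it is $\pi/(K+1)$. It increases continuously to $\pi/2$ as $\gamma$ decreases to $0$.

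The first lemma explains this angle. Let $M_\gamma$ be the $K\times K$ matrix with $1/\gamma$ on the diagonal, ones below it and zeros above it.

**Lemma 4.3 (Critical angle).** Every nonzero $a\in\mathbb C^K$ satisfies $|\arg(a^*M_\gamma a)|\le\pi/2-\chi_*$. Moreover, some $\mathbf c\in\mathbb C^K$ satisfies $\mathbf c^*M_\gamma^{-1}\mathbf c=-ie^{i\chi_*}$.

*Proof.* Let $\mathsf H(\chi)=e^{i\chi}M_\gamma+e^{-i\chi}M_\gamma^\top$. We have $\mathsf H(0)=(2/\gamma-1)I+\mathbf 1\mathbf 1^\top\succ0$.

A matrix with $q$ on the diagonal, $b$ below and $b'\ne b$ above has determinant
$$\frac{b(q-b')^K-b'(q-b)^K}{b-b'}.$$
Indeed, adding a constant to all entries changes the determinant affinely, and the constants $-b$ and $-b'$ make the matrix triangular.

Write $\frac2\gamma\cos\chi-e^{-i\chi}=re^{i\nu}$, so that $\tan\nu=\frac\gamma{2-\gamma}\tan\chi$. Then
$$\det\mathsf H(\chi)=r^K\,\frac{\sin(\chi+K\nu)}{\sin\chi}.$$
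The first positive zero is $\chi_*$, so $\mathsf H(\chi_*)$ is positive semidefinite and singular. Its complex conjugate $\mathsf H(-\chi_*)$ is also positive semidefinite. This proves the first claim.

A null vector $a$ of $\mathsf H(\chi_*)$ has $\arg(a^*M_\gamma a)=\pi/2-\chi_*$. For $\mathbf c=M_\gamma a$ we get $\mathbf c^*M_\gamma^{-1}\mathbf c=\overline{a^*M_\gamma a}$. Rescaling gives the second claim. ∎

The next lemma replaces the missing descent inequality. It holds for whole sequences of models, however they were produced. Norms and inner products of sequences are those of $\ell_2(\mathbb Z;\mathbb R^d)$.

**Lemma 4.4 (Trajectory inequality).** Let $x_t=w_t-w^\circ$, $t\in\mathbb Z$, be square summable. For $\eta>0$ put $g_t=\Delta(w_t)$ and $v_t=(w_t-w_{t+1})/\eta$. Then
$$\sin\chi_*\,\|g\|^2\le\|g\|\,\|v-g\|+3\eta\|v\|^2.$$

*Proof.* Let $S$ be the shift $(Sx)_t=x_{t+1}$, with symbol $e^{i\omega}$ for $|\omega|\le\pi$. Set
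$$x_t^{n,k}=T_n^kw_t-T_n^kw^\circ,\qquad a^{n,k}=x^{n,k}-x^{n,k+1}.$$
These sequences are square summable, and
$$x^{n,k}=x-\sum_{l<k}a^{n,l},\qquad g=\frac1N\sum_n\sum_{k=0}^{K-1}a^{n,k}.\tag{4}$$

Fix $n,k$, and abbreviate $a=a^{n,k}$ and $y=x^{n,k}$. Then $a_t=\nabla\varphi(y_t)$, where $\varphi$ is $\eta_lF_n(T_n^kw^\circ+\cdot)$ minus its tangent plane at $0$. This function is convex and $\gamma$-smooth, so (Nesterov, 2018, Theorem 2.1.5)
$$\varphi(y_{t+s})\ge\varphi(y_t)+\langle a_t,y_{t+s}-y_t\rangle+\tfrac1{2\gamma}\|a_{t+s}-a_t\|^2.$$
Sum over $t$. The function values cancel, since $0\le\varphi(y_t)\le\frac\gamma2\|y_t\|^2$. Using $\|(I-S^s)a\|^2=2\langle a,(I-S^s)a\rangle$, we obtain
$$\langle a,(I-S^s)(y-a/\gamma)\rangle\ge0\qquad\text{for all }s\in\mathbb Z.\tag{5}$$

Consider the Fourier multiplier
$$\mathcal Z(\omega)=\cos\chi_*\,|1-e^{i\omega}|+\sin\chi_*\,(1-e^{-i\omega}).$$
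Its argument lies in $[-\chi_*,\chi_*]$. It is a nonnegative combination of the operators $I-S^s$, because
$$|1-e^{i\omega}|=\frac4\pi\sum_{s\ne0}\frac{1-e^{is\omega}}{4s^2-1}.$$
So (5) holds with $\mathcal Z$ in place of $I-S^s$. Summing over $k$ and using (4),
$$\Big\langle\sum_ka^{n,k},\mathcal Zx\Big\rangle\ge\sum_{k,l}(M_\gamma)_{kl}\langle a^{n,k},\mathcal Za^{n,l}\rangle\ge0.$$
The last step is Parseval's identity, with Lemma 4.3 applied at each frequency and coordinate. Averaging over $n$ gives $\langle g,\mathcal Zx\rangle\ge0$.

Since $(I-S)x=\eta v$, we have $\mathcal Zx=-\eta\mathcal Yv$, where
$$\mathcal Y(\omega)=\sin\chi_*\,e^{-i\omega}-i\operatorname{sgn}(\omega)\cos\chi_*\,e^{-i\omega/2}.$$
Thus $\langle g,\mathcal Yv\rangle\le0$. Let $\mathcal Q(\omega)=\sin\chi_*-i\operatorname{sgn}(\omega)\cos\chi_*$. Then $|\mathcal Q-\mathcal Y|\le\sqrt2\,|1-e^{i\omega}|$, and (2) gives
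$$\langle g,\mathcal Qv\rangle\le\sqrt2\,\|(I-S)g\|\,\|v\|\le3\eta\|v\|^2.$$
Finally, $\mathcal Q$ is an isometry with $\langle g,\mathcal Qg\rangle=\sin\chi_*\|g\|^2$. The left side is therefore at least $\sin\chi_*\|g\|^2-\|g\|\|v-g\|$. ∎

**Proposition 4.5 (Convergence under relative error).** Under Assumptions 4.1 and 4.2, let $w_{t+1}=w_t-\eta v_t$ and $g_t=\Delta(w_t)$. Suppose that $\rho,e_t\ge0$ and
$$\|v_t-g_t\|\le\rho\|g_t\|+e_t,\qquad\delta:=\sin\chi_*-\rho>0,\qquad0<\eta\le\delta/54.$$
Then for every $T$,
$$\sum_{t<T}\|g_t\|^2\le C\|g_0\|^2+\frac4{\delta^2}\sum_{t<T}e_t^2,\qquad C=\frac{32}{\delta^2\eta\sigma}.\tag{6}$$
If all $e_t$ vanish, then $\|g_t\|^2\le C(1-1/C)^t\|g_0\|^2$.

*Proof.* We extend $w_0,\dots,w_T$ to all integer times. For $t\ge T$ take $v_t=g_t$, which gives geometric convergence to $w^\circ$. Let $q=\lceil1/(\eta\sigma)\rceil$. Put $w_t=\Delta^{-1}((1+t/q)g_0)$ for $-q\le t<0$, and $w_t=w^\circ$ before that.

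For $-q\le t<0$, (2) gives $\|v_t\|\le\|g_0\|$, so $\|v_t-g_t\|\le2\|g_0\|$. The extended sequence therefore satisfies
$$\|v-g\|\le\rho\|g\|+E,\qquad E^2=4q\|g_0\|^2+\sum_{t<T}e_t^2.$$
Lemma 4.4 yields $\delta\|g\|^2\le E\|g\|+3\eta(2\|g\|+E)^2$. If $\|g\|>E$, the last term is at most $\frac\delta2\|g\|^2$. In either case $\|g\|\le2E/\delta$. As $q\le2/(\eta\sigma)$, this proves (6).

If all $e_t$ vanish, apply (6) from time $t$. It gives $\sum_{s\ge t}\|g_s\|^2\le C\|g_t\|^2$, so these tail sums shrink by a factor $1-1/C$ in every round. ∎

We now turn to divergence. Let
$$\psi(s)=\max_{\alpha\le m\le1}ms=\tfrac{1+\alpha}2s+\tfrac{1-\alpha}2|s|.$$
The next lemma says that masks in $[\alpha,1]$ can drive a linear field around a closed curve, with some steering to spare in every direction. The field lies strictly inside the sector of Lemma 4.3. We regard $\mathbb C^r$ as a real Euclidean space.

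**Lemma 4.6 (A steerable orbit).** Let $\alpha<\alpha_*$. There exist $\gamma'\in(0,\gamma)$, a space $X=\mathbb C^r$, a positive diagonal matrix $D$, a smooth embedded closed curve $x(\theta)$ in $X$, finitely many vectors $(u_j,u_j^0)$ spanning $X\times\mathbb R$, and $c_0>0$ with the following property. With $J=-ie^{i\chi_*(K,\gamma')}D$, for all $\theta$ and all $(p,p_0)\in X\times\mathbb R$,
$$\sum_j\psi\Big(\langle u_j,Jx(\theta)\rangle\big(\langle u_j,p\rangle+u_j^0p_0\big)\Big)\ge-\langle\dot x(\theta),p\rangle+c_0\|(p,p_0)\|.\tag{7}$$

The proof is in Appendix A. We then build clients whose local steps produce this field and whose signs produce the required masks. The spare steering pushes the model along a direction in which all losses are flat.

**Lemma 4.7 (Escape along a flat direction).** Let $\eta_l=1$, and fix a sign-agreement mask with floor $\alpha<\alpha_*$. There exist a dimension $d$, an orthogonal projection $\Pi$ of $\mathbb R^d$, positive constants $\mu_0,\gamma_0,\delta_0,c_1,B_0$ with $\gamma_0<\gamma$, and:

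- smooth losses $\hat F_n=\hat F_n\circ\Pi$ with $\mu_0\Pi\preceq\nabla^2\hat F_n\preceq\gamma_0\Pi$;
- a locally Lipschitz function $B=B\circ\Pi\ge0$ and finitely many linear forms $\ell_i=\ell_i\circ\Pi$, all with a common zero, such that $\mathcal R=\{B\le B_0,\ \max_i|\ell_i|\le1\}$ has bounded image under $\Pi$;
- a linear form $h$ that is not identically zero on $\ker\Pi$.

They have the following property. Take $w\in\mathcal R$, perturb each client update $\hat\Delta^n(w)$ by at most $\delta_0$, and let $v$ be the masked average of the perturbed updates. For every $\eta\in(0,1]$, the point $w'=w-\eta v$ satisfies

(a) $|\ell_i(w')|\le\max\{|\ell_i(w)|,\tfrac12\}$ for all $i$;

(b) $B(w')\le B_0-c_1\eta$;

(c) $h(w')-B(w')\ge h(w)-B(w)+c_1\eta$.

The proof is in Appendix B. In the main theorem we let the flat direction set the scale of the whole problem, which turns steady escape into exponential growth.

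**Theorem 4.8 (Exact threshold).** Fix $N\ge2$, $K\ge2$, $L$ and $\eta_l$ with $\gamma=\eta_lL\in(0,1]$, and a sign-agreement mask with floor $\alpha$.

(i) Suppose $\alpha>\alpha_*$, and let $\delta=\sin\chi_*-\frac{1-\alpha}{1+\alpha}$. For all losses satisfying Assumptions 4.1 and 4.2, all $w_0$, and every constant $\eta_g\in(0,\delta/54]$, iteration (1) satisfies
$$\|w_t-w^\circ\|^2\le\frac{256}{\delta^2\eta_g\sigma^3}\Big(1-\frac{\delta^2\eta_g\sigma}{64}\Big)^t\|w_0-w^\circ\|^2.$$

(ii) Suppose $\alpha<\alpha_*$. There exist losses satisfying Assumptions 4.1 and 4.2, all minimized at $0$, a nonempty open cone, and $c>0$ such that, for every $w_0$ in the cone and all server rates $\eta_0,\eta_1,\ldots\in(0,1]$, iteration (1) satisfies
$$\|w_t\|\ge c\,\|w_0\|\exp\Big(c\sum_{s<t}\eta_s\Big).$$

*Proof.* For (i), apply Proposition 4.5 with
$$\eta=\tfrac{1+\alpha}2\eta_g,\qquad v_t=\tfrac2{1+\alpha}\,m\odot g_t,\qquad\rho=\tfrac{1-\alpha}{1+\alpha},$$
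and use (2).

For (ii), rescale the losses so that $\eta_l=1$ and $L=\gamma$. Take the objects of Lemma 4.7.

*Step 1: the losses.* Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $q$ in the range of $\Pi$, set
$$\phi_n(q)=\Theta(\iota\log\|q\|)\big(\hat F_n(q)-\tfrac{\mu_0}2\|q\|^2\big).$$
The cutoff has $k$-th derivatives $O(\iota\|q\|^{-k})$ for $k=1,2$. Hence the Hessian of $\frac{\mu_0}2\|q\|^2+\phi_n$ has spectrum in $[\mu_0-O(\iota),\gamma_0+O(\iota)]$. Fix $\iota>0$ so small that this interval lies in $(0,\gamma)$, and that the cutoff equals $1$ near the projections of all local iterates started in $\mathcal R$.

For a large $R$, define the scale $\varsigma=h(w)/R$ and the losses
$$F_n(w)=\tfrac{\mu_0}2\|\Pi w\|^2+\mathbf 1\{\varsigma>0\}\,\varsigma^2\phi_n(\Pi w/\varsigma)+\tfrac{C_1}2\varsigma^2+\tfrac\mu2\|w\|^2.$$
Consider the first three terms as a function of $(q,\varsigma)$. Since $\phi_n$ has compact support, this function is $C^1$, homogeneous of degree two, and smooth with bounded Hessian away from the origin. Its $qq$-block has spectrum in the interval above. By a Schur complement, it is convex for a large $C_1$ independent of $R$.

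As a function of $w$, the blocks involving $\varsigma$ contribute only $O(1/R)$ to the Hessian. So $F_n$ is $\mu$-strongly convex and $\gamma$-smooth for large $R$ and small $\mu$. Also $\nabla F_n(0)=0$.

*Step 2: one round.* Suppose $\varsigma=1$, $w\in\mathcal R$ and $\|w\|\le W$, where $W\ge1$ and $\mu W\le1$. Each local step changes $\varsigma$ by $O(1/R)$. Induction over the $K$ steps gives
$$\Delta^n(w)=\hat\Delta^n(w)+O(1/R+\mu W).$$
We will choose $R$, then $W$, then $\mu$, so that this error is at most $\delta_0$. The masked average then has norm at most a constant $C_2$ independent of these choices.

Updates are positively homogeneous and masks are scale invariant. So Lemma 4.7 applies to $w=w_t/\varsigma_t$ and $w'=w_{t+1}/\varsigma_t$ whenever
$$\varsigma_t>0,\qquad w_t/\varsigma_t\in\mathcal R,\qquad\|w_t\|\le W\varsigma_t.\tag{8}$$
In that case $\varsigma_{t+1}/\varsigma_t=1+(h(w')-h(w))/R=1+O(\eta_t/R)$. Consequently
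$$R\log\frac{\varsigma_{t+1}}{\varsigma_t}=h(w')-h(w)+O(\eta_t/R),\qquad B\Big(\frac{w_{t+1}}{\varsigma_{t+1}}\Big)=B(w')+O(\eta_t/R).$$
Fix $R\ge B_0/\log2$ large. By (b), $B(w_{t+1}/\varsigma_{t+1})\le B_0$. By (c), the quantity $R\log\varsigma_t-B(w_t/\varsigma_t)$ increases by at least $c_1\eta_t/2$.

*Step 3: induction.* Start in the open cone
$$\{\varsigma>0,\ \ B(w/\varsigma)<B_0,\ \ \max_i|\ell_i(w)|<\varsigma/2,\ \ \|w\|<W_0\varsigma\}.$$
It is nonempty for large $W_0$, because a common zero of $B$ and the $\ell_i$ can be translated along $\ker\Pi$ until $h=R$.

Suppose (8) holds before time $t$. With $c_2=c_1/(2R)$, Step 2 gives
$$\varsigma_t\ge\tfrac12\varsigma_s\exp\Big(c_2\sum_{s\le k<t}\eta_k\Big)\qquad(s\le t).\tag{9}$$
By (a) and (9), $|\ell_i(w_t)|\le\frac12\max_{s\le t}\varsigma_s\le\varsigma_t$. By (9) and comparison with an integral,
$$\|w_t\|\le W_0\varsigma_0+C_2\sum_{s<t}\eta_s\varsigma_s\le(2W_0+2C_2/c_2)\,\varsigma_t.$$
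Choose $W=2W_0+2C_2/c_2$, and then choose $\mu$ small. Condition (8) now holds at time $t$, and hence at all times. Inequality (9) with $s=0$ proves (ii). ∎

The counterexamples are worst-case constructions. Their dimension and condition number depend on the parameters and may be very large. They do not contradict the proposition of Tenison et al. (2023), which assumes independent masks and bounded gradients.

## 5 Consequences for Masked Algorithms

Table 1 evaluates the threshold at the local rate $1/L$.

| Local steps $K$ | 2 | 3 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| Critical relative error $\sin\chi_*$ | 0.866 | 0.707 | 0.500 | 0.282 | 0.149 | 0.031 |
| Critical floor $\alpha_*$ | 0.072 | 0.172 | 0.333 | 0.560 | 0.741 | 0.940 |

*Table 1: Values of (3) for $\eta_lL=1$.*

**GMA and the AND-mask.** For even $N$ a vote can be tied, so both masks have floor $0$. They can therefore diverge for every $K\ge2$, every $\gamma\in(0,1]$ and every $\tau\in(0,1]$. For odd $N$ and $\tau>1/N$, the AND-mask still has floor $0$, while GMA has floor $1/N$. With $K=2$ and $\gamma=1$, GMA is then safe for odd $N\le13$ and unsafe for odd $N\ge15$.

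**A repair.** Replacing a mask $m$ by $\max\{m,\alpha\}$ with any $\alpha\in(\alpha_*,1]$ restores linear convergence. At fixed $\gamma$ we have $\alpha_*\to1$ as $K\to\infty$. So plain averaging is the only sign-agreement rule that is safe for all $K$.

**The local training budget.** For $0<\alpha<1$, let $\chi_\alpha=\arcsin\frac{1-\alpha}{1+\alpha}$. By (3), $\alpha>\alpha_*$ is equivalent to
$$\frac\gamma{2-\gamma}<\frac{2\sqrt\alpha}{1-\alpha}\tan\frac{\pi-\chi_\alpha}K.$$
In particular, $K\eta_lL\le\pi\sqrt\alpha$ is always safe. As $K\to\infty$, the critical value of $K\eta_lL$ tends to $4\sqrt\alpha\,(\pi-\chi_\alpha)/(1-\alpha)$, which is asymptotic to $2\pi\sqrt\alpha$ for small floors.

**Noise and other servers.** Suppose minibatches or client sampling give the server an estimate $\tilde\Delta_t$, and the mask has entries in $[\alpha,1]$ with $\alpha>\alpha_*$. Then (6) holds on every sample path with $e_t=2\|\tilde\Delta_t-\Delta(w_t)\|$. No independence between the mask and the noise is needed. Proposition 4.5 also covers changing symmetric preconditioners with spectrum in $[\alpha,1]$, and compression of the average with relative error at most $\rho<\sin\chi_*$. By Theorem 4.8(ii), its margin cannot be enlarged.

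## 6 Conclusion

We found the exact amount of sign-agreement masking that federated averaging tolerates on smooth strongly convex problems. Above the critical floor, and with a small enough server rate, masking changes the path of training but leaves its limit unchanged. Below the floor, masking can cause exponential divergence even when every client has the same optimal model. The case $\alpha=\alpha_*$ remains open, as do the thresholds in fixed dimension and with server momentum. Our results do not address the generalization gains reported for GMA on neural networks.

## Appendix

### A. Proof of Lemma 4.6

**A mask that shifts every harmonic by the same phase.** Choose $\chi\in(\chi_*,\pi/2)$ with $\alpha<\frac{1-\sin\chi}{1+\sin\chi}$. For $0<\beta<\frac12$ let
$$f(z)=-iz(1-z^2)^{-\beta}=\sum_{l\ge1}f_lz^{2l-1}.$$
Here $|f_1|=1$ and $|f_l|=O(l^{\beta-1})$, so the coefficients are square summable.

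For $0<s<\pi$ we have $1-e^{2is}=2\sin s\,e^{i(s-\pi/2)}$. Hence $f(e^{is})$ has argument $\vartheta=(1-\beta)(s-\pi/2)$, and $|\vartheta|<\vartheta_0:=(1-\beta)\pi/2$. For $\beta$ near $\frac12$ we have $\vartheta_0+\chi/2<\pi/2$, and so
$$\frac{\operatorname{Re}(e^{-i\chi/2}f)}{\operatorname{Re}(e^{i\chi/2}f)}=\frac{\cos(\vartheta-\chi/2)}{\cos(\vartheta+\chi/2)}\in[\varrho^{-1},\varrho],\qquad\varrho=\frac{\cos(\vartheta_0-\chi/2)}{\cos(\vartheta_0+\chi/2)}.$$
Since $f$ is odd, the same bounds hold on the lower half of the circle.

As $\beta\uparrow\frac12$, $\varrho^{-2}$ tends to $\frac{1-\sin\chi}{1+\sin\chi}$. Fix $\beta$ with $\varrho^{-2}\ge\alpha$. There is then a measurable function $\mathsf m(s)\in[\alpha,1]$ such that, almost everywhere,
$$\mathsf m(s)\operatorname{Re}\big(e^{i\chi/2}f(e^{is})\big)=\varrho^{-1}\operatorname{Re}\big(e^{-i\chi/2}f(e^{is})\big).\tag{10}$$

**Truncation.** In $X=\mathbb C^r$, define $g(\theta)$ and $u(s)$ by
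$$g_l(\theta)=e^{i\chi/2}f_le^{i(2l-1)\theta},\qquad\langle u(s),p\rangle=\sqrt2\operatorname{Re}\sum_{l\le r}p_le^{i(2l-1)s}.$$
The map $p\mapsto\langle u(\cdot),p\rangle$ is an isometry into $L^2(ds/2\pi)$. In that space, $\langle u(s),g(\theta)\rangle$ differs from $\sqrt2\operatorname{Re}(e^{i\chi/2}f(e^{i(s+\theta)}))$ by $\varepsilon_r=(\sum_{l>r}|f_l|^2)^{1/2}$. Taking the mask $\mathsf m(s+\theta)$ in the definition of $\psi$ and using (10),
$$\int_0^{2\pi}\psi\big(\langle u(s),g(\theta)\rangle\langle u(s),p\rangle\big)\frac{ds}{2\pi}\ge\langle\varrho^{-1}e^{-i\chi}g(\theta),p\rangle-\varepsilon_r\|p\|.\tag{11}$$

**Spare steering.** Let $(u,u^0)$ be a standard Gaussian vector in $X\times\mathbb R$. Jointly Gaussian standard variables satisfy $\mathbb E|Y_1Y_2|\ge2/\pi>\frac12$. Since $\|g(\theta)\|\ge1$,
$$\mathbb E\,\psi\big(\langle u,g(\theta)\rangle(\langle u,p\rangle+u^0p_0)\big)\ge\tfrac{1+\alpha}2\langle g(\theta),p\rangle+\tfrac{1-\alpha}4\|(p,p_0)\|.\tag{12}$$
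Choose $b>0$ so small that
$$\varrho^{-1}e^{-i\chi}+b\,\tfrac{1+\alpha}2=\lambda e^{-i\chi'}\qquad\text{with }\lambda>0,\ \chi'\in(\chi_*,\pi/2).$$
Then $\chi'=\chi_*(K,\gamma')$ for some $\gamma'\in(0,\gamma)$. Choose $r$ so that $2c_0:=b(1-\alpha)/4-\varepsilon_r>0$. Define
$$x_l(\theta)=\frac{i\lambda e^{-i\chi'}}{2l-1}\,g_l(\theta),\qquad D=\operatorname{diag}\Big(\frac{2l-1}\lambda\Big).$$
Then $Jx=g$ and $\dot x=-\lambda e^{-i\chi'}g$. The curve is embedded because its first coordinate traverses a circle once. Adding $b$ times (12) to (11) gives (7) with margin $2c_0$, and with an integral against a finite measure in place of the sum.

**Discretization.** Round the points of this measure to a finite set, with small mean squared error. The function $\psi$ is $1$-Lipschitz and $\|g(\theta)\|$ is constant. By Cauchy–Schwarz, a fine enough rounding changes the integral by at most $c_0\|(p,p_0)\|$ for all $\theta$. Multiplying each atom by the square root of its mass gives (7).

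If $(p,p_0)$ is orthogonal to all the resulting vectors, then (7) applied to $\pm(p,p_0)$ forces $(p,p_0)=0$. So the vectors span $X\times\mathbb R$. ∎

### B. Proof of Lemma 4.7

We choose constants in the order $r_0,\kappa,I,\Lambda,\epsilon,Z$. Each choice may depend on the earlier ones.

#### B.1 The masks we want

Take the objects of Lemma 4.6, discard zero vectors, and put $\omega_j=\|(u_j,u_j^0)\|$. Let $B(x)$ be the squared distance from $x\in X$ to the curve. Let $B_0=r_0^2$ and $\mathcal T=\{B\le B_0\}$. For small $r_0$, the function $B$ is smooth near $\mathcal T$, we have $\|\nabla B\|=2\sqrt B$, and $\nabla B$ is orthogonal to the curve at the nearest point. Define
$$G_j(x)=\langle u_j,Jx\rangle,\qquad Y_j(x)=\langle u_j,\nabla B(x)\rangle-\kappa u_j^0.$$

Apply (7) at the nearest point with $(p,p_0)=(\nabla B(x),-\kappa)$. Replacing that point by $x$ costs $O(r_0)\|(p,p_0)\|$. So for small $r_0$ and every $\kappa$,
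$$\sum_j\psi(G_jY_j)\ge\tfrac{c_0}2\|(\nabla B,\kappa)\|\qquad\text{on }\mathcal T.\tag{13}$$
Set $C_0=1+\max_{\mathcal T}\|Jx\|$ and $\kappa=c_0r_0/(18C_0\sum_j\omega_j^2)$.

We want mask $1$ where $G_jY_j>0$ and mask $\alpha$ where $G_jY_j<0$. We will not control a mask while it switches, so we stagger the switches.

Replace each $(u_j,u_j^0)$ by $I$ copies divided by $\sqrt I$, and let $j$ now index the copies. This preserves (13), the sum $\sum_j\omega_j^2$, and the score $G_jY_j/\omega_j^2$. Give the $i$-th copy of each vector the window $((i-1)/I^2,\,i/I^2)$. Call $j$ *decided* at $x$ if its score lies outside its window. For a decided $j$, put $m_j(x)=1$ if the score is to the right of the window, and $m_j(x)=\alpha$ if it is to the left.

Call a vector $V$ *admissible* at $x\in\mathcal T$ if $|V_j|\le3C_0\omega_j$ for all $j$, and $V_j=m_j(x)G_j(x)$ for all decided $j$.

A decided index satisfies $Y_jV_j\ge\psi(G_jY_j)-\omega_j^2/I$. An undecided index loses $O(\omega_j^2)$, and at most one copy of each vector is undecided. The total loss is $O(1/I)$. So for large $I$, every admissible $V$ satisfies $\sum_jY_jV_j\ge\frac{c_0}3\|(\nabla B,\kappa)\|$. By the choice of $\kappa$, this gives
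$$\sum_jY_jV_j\ge\frac{c_0\kappa}3,\qquad\text{and}\qquad\sum_j\langle u_j,\nabla B\rangle V_j\ge\frac{c_0r_0}6\quad\text{if }B\ge B_0/4.\tag{14}$$

#### B.2 Producing the votes

The model is $w=(w^+,w^-,y,z)$. It has two coordinates $w_j^\pm$ for each $j$, a block $y\in X^{N-1}$, and a scalar $z$. Write
$$s=\frac{w^++w^-}{\sqrt2},\quad\xi=\frac{w^+-w^-}{\sqrt2},\quad x=\sum_js_ju_j,\quad h(w)=\kappa\sum_js_ju_j^0,$$
and let $B(w)=B(x)$. Let $\Pi$ be the orthogonal projection with the same kernel as $w\mapsto(x,\xi,y,z)$. Since the vectors $(u_j,u_j^0)$ span $X\times\mathbb R$, the form $h$ is not identically zero on this kernel.

For each $m\in\{\alpha,1\}$, choose a zero-sum vector $b^{(m)}\in\mathbb R^N$ as follows. If a unanimous vote receives mask $m$, take $b^{(m)}=0$. Otherwise some mixed sign pattern receives mask $m$. In that case give $b^{(m)}$ these signs, with all entries larger than $4C_0\max_j\omega_j$ in absolute value.

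By interpolating across the windows, choose smooth compactly supported maps $b_j:X\to\mathbb R^N$ with zero sum such that $b_j(x)=b^{(m_j(x))}$ whenever $j$ is decided at $x\in\mathcal T$.

Let $H$ be smooth and Lipschitz, with $0\le H''\le1$ and $H(t)=t^2/2$ for $|t|\le1+\max_j(2C_0\omega_j+\|b_j\|_\infty)$. Define
$$P_n(w)=\frac1\Lambda\Big[\sum_jH\big(\Lambda\xi_j+b_{jn}(x)\big)+C_3\|x\|^2\Big].$$
The only possibly indefinite terms in the Hessian of the bracket are $H'\nabla^2b_{jn}$. Hence $P_n$ is convex for a large $C_3$ independent of $\Lambda$. Its Hessian is bounded. When $x\in\mathcal T$ and $|\Lambda\xi_j|\le2C_0\omega_j$ for all $j$,
$$\partial_{\xi_j}P_n=\Lambda\xi_j+b_{jn}(x),\qquad\nabla_sP_n=O(1/\Lambda).\tag{15}$$

#### B.3 Producing the field by local steps

Take $\mathbf c=(\mathbf c_0,\dots,\mathbf c_{K-1})$ from Lemma 4.3 for $\gamma'$, and set $\Gamma_k=\mathbf c_kD^{1/2}$. As real linear maps,
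$$\sum_{k,l}(M_{\gamma'}^{-1})_{kl}\,\Gamma_k^\top\Gamma_l=J.\tag{16}$$
Let $e_1,\dots,e_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex centered at $0$. Put $E_ny=\sum_ie_{n,i}y_i\in X$. Then
$$E_nE_n^\top=\mathrm{Id},\qquad\sum_nE_n=0,\qquad\frac1N\sum_nE_n^\top E_n=\frac{\mathrm{Id}}{N-1}.\tag{17}$$
Let $q_{n,k}(w)=\gamma'\sum_iH([\epsilon\Gamma_kx+E_ny]_i)$, where $i$ runs over the real coordinates of $X$.

Client $n$ should descend $q_{n,k}$ at its $k$-th local step. We use $z$ as a step counter to achieve this with one fixed loss. Let $z_n=Z$ for $n<N$, let $z_N=-(N-1)Z$, and let $\zeta_k=1-(1-\gamma')^k$. The numbers $\zeta_k$ are distinct because $0<\gamma'<1$. Define
$$\begin{aligned}\hat F_n(w)={}&\frac1\epsilon\log\sum_{k=0}^{K-1}\exp\Big(\epsilon q_{n,k}(w)+\sqrt Z\Big(\frac{\zeta_kz}{z_n}-\frac{\zeta_k^2}2\Big)\Big)+\frac{\gamma'}2(z-z_n)^2\\&+\frac{\epsilon^2}KP_n(w)+\frac{\epsilon^3}2\big(\|x\|^2+\|\xi\|^2+\|y\|^2\big).\end{aligned}$$
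This function is smooth, depends only on $\Pi w$, and is strongly convex on the range of $\Pi$.

The Hessian of the first term is a convex combination of the $\nabla^2q_{n,k}$, plus a covariance matrix of norm $O(\epsilon+1/(\epsilon Z))$. Each $\nabla^2q_{n,k}$ has norm at most $\gamma'+O(\epsilon^2)$ and does not involve $z$. So for small $\epsilon$ and $Z\ge\epsilon^{-2}$, the Hessian of $\hat F_n$ is at most $\gamma_0\Pi$, where $\gamma_0=(\gamma+\gamma')/2$.

Let the forms $\ell_i$ be the quantities $\Lambda\xi_j/(2C_0\omega_j)$, the real coordinates of $y/\epsilon^2$, and $z$. They share a zero with $B$, and $\Pi\mathcal R$ is bounded.

We compute the client updates from $w\in\mathcal R$. First fix $\epsilon$ and let $Z\to\infty$. The $k$-th local iterate has
$$z^{(k)}=z-\zeta_k(z-z_n)+O\big(1/(\epsilon\sqrt Z)\big),$$
so $z^{(k)}/z_n\to\zeta_k$, while $x,\xi,y$ stay bounded. At that iterate, the $k$-th exponent exceeds the $l$-th by $\sqrt Z((\zeta_k-\zeta_l)^2/2+o(1))$. Hence the gradient of the first term of $\hat F_n$ tends to $\nabla q_{n,k}$, uniformly over $w\in\mathcal R$.

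In this limit put $a_k=\gamma'(\epsilon\Gamma_kx^{(k)}+E_ny^{(k)})$. By induction on $k$:

- $a_k=O(\epsilon)$ and $y^{(k)}=O(\epsilon)$, so $H$ is evaluated in its quadratic range in $q_{n,k}$;
- $s$ and $\xi$ move by $O(\epsilon^2)$;
- $y^{(k+1)}=y^{(k)}-E_n^\top a_k+O(\epsilon^4)$.

By (17), it follows that
$$a_k/\gamma'+\sum_{l<k}a_l=\epsilon\Gamma_kx+E_ny+O(\epsilon^3).$$
The left side is $(M_{\gamma'}a)_k$. The functions $q_{n,k}$ contribute $\epsilon\langle u_j,\sum_k\Gamma_k^\top a_k\rangle$ to the update of $s_j$, and $E_n^\top\sum_ka_k$ to the update of $y$. We now use (16), (17), $y=O(\epsilon^2)$ and $\mathbf 1^\top M_{\gamma'}^{-1}\mathbf 1=\zeta_K$. For $Z$ large enough in terms of $\epsilon$, we obtain
$$\hat\Delta^n_{s_j}=\epsilon^2\big(G_j(x)+\partial_{s_j}P_n\big)+O(\epsilon^3),\qquad\hat\Delta^n_{\xi_j}=\epsilon^2\partial_{\xi_j}P_n+O(\epsilon^3),\tag{18}$$
$$\frac1N\sum_n\hat\Delta^n_y=\frac{\zeta_K}{N-1}\,y+O(\epsilon^3),\qquad\frac1N\sum_n\hat\Delta^n_z=\zeta_Kz+O(\epsilon^3).\tag{19}$$
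Set $\delta_0=\epsilon^3$. These estimates then hold for the perturbed updates as well.

#### B.4 One server round

Write $o(1)$ for a quantity that is made uniformly small by taking $\Lambda$ large and then $\epsilon$ small. By (15) and (18), client $n$ reports
$$\frac{\epsilon^2}{\sqrt2}\Big(G_j\pm\big(\Lambda\xi_j+b_{jn}(x)\big)+o(1)\Big)$$
in coordinate $w_j^\pm$. The terms $b_{jn}$ cancel in the average. If $m^\pm\in[0,1]$ are the masks of these two coordinates, then
$$s_j'=s_j-\frac{\eta\epsilon^2}2\Big[m^+(G_j+\Lambda\xi_j)+m^-(G_j-\Lambda\xi_j)+o(1)\Big],\tag{20}$$
$$\xi_j'=\xi_j-\frac{\eta\epsilon^2}2\Big[m^+\big(\Lambda\xi_j+G_j+o(1)\big)+m^-\big(\Lambda\xi_j-G_j+o(1)\big)\Big].\tag{21}$$

*Property (a).* When $\epsilon^2\Lambda\le1$, (21) expresses $\Lambda\xi_j'$ as a convex combination of $\Lambda\xi_j$ and the numbers $\pm G_j+o(1)$. The latter are at most $C_0\omega_j$ in absolute value. By (19), each new coordinate of $y$ or $z$ is a convex combination of its old value and a number of size $O(\epsilon^3)$. This proves (a) for small $\epsilon$.

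*Properties (b) and (c).* Let $j$ be decided, and put $m=m_j(x)$. If $b^{(m)}\ne0$, the reported signs are those of $\pm b^{(m)}$, so $m^+=m^-=m$. If $b^{(m)}=0$, then each of the two coordinates either has a unanimous vote and mask $m$, or has average $\epsilon^2o(1)$. In both cases the bracket in (20) equals $2mG_j+o(1)$.

For every $j$ we also have $|G_j\pm\Lambda\xi_j|\le3C_0\omega_j$. Therefore
$$s'=s-\eta\epsilon^2(V+o(1))$$
for an admissible $V$. Taylor's formula and (14) now show that $h-B$ increases by at least $\eta\epsilon^2c_0\kappa/4$. They also show that $B$ decreases by at least $\eta\epsilon^2c_0r_0/7$ when $B\ge B_0/4$. When $B<B_0/4$, the step has size $O(\epsilon^2)$ in $x$, so $B(w')\le B_0/2$. Hence (b) and (c) hold with
$$c_1=\min\{\epsilon^2c_0\kappa/4,\ \epsilon^2c_0r_0/7,\ B_0/2\}.\qquad∎$$
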